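# Model-Free Conditional Feature Screening for Arbitrary Bounded Designs with Generic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies screening and nonparametric regression when the mean of a bounded response depends on $s$ out of $p$ bounded features, whose joint distribution is arbitrary and unknown. The signal is assumed to be generic: once the design distribution is fixed, the main effects are randomly perturbed on a scale $\tau$. All guarantees are averaged over this perturbation. Firstly, for fixed $s$, $\tau$ and accuracy, a distributed screening method retains $O(\log p)$ features whose span nearly contains every important feature. Secondly, a Lipschitz regression function with arbitrary interactions is estimated to risk $\epsilon$ from $(\log p)^{O(1)}$ observations in $p(\log p)^{O(1)}$ operations. These exponents are absolute, while the leading constant is exponential in a polynomial of $s$, $1/\epsilon$, $1/\tau$ and the Lipschitz constant. Thirdly, for binary features with independent uniform cell means, an iterated method reaches any fixed risk in $p^{1+o(1)}$ operations when $s=o((\log p)^{1/3})$. Finally, when only main effects are perturbed, we show that no statistical query method has a cost polynomial in $p$ and $1/\tau$ with a degree free of $s$.

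## 1 Introduction

Large studies often record far more features than can be modeled jointly. The response is usually believed to depend on only a few of them. However, the form of this dependence is unknown, and the features may be strongly related to each other. If $s$ of the $p$ features matter, the statistical price of not knowing them is only of order $s\log p$ (Yang and Tokdar, 2015). The computational price of a subset search is of order $p^s$.

Feature screening is meant to avoid this search. Fan and Lv (2008) ranked features by Pearson correlation. Li, Zhong and Zhu (2012) and Liu et al. (2022) developed model-free utilities, and Li et al. (2020) computed such utilities from distributed data. The theory usually rests on two assumptions: every important feature has a large utility, and few other features do. Both can fail when the features are dependent.

Conditioning is the natural remedy (Barut, Fan and Verhasselt, 2016). Pang and Xia (2024) proposed distributed screening by Pearson partial correlation given one conditional variable. They still assume a minimum partial correlation, and their model size bound involves the sum of all $p$ utilities. Their simulations show that the choice of conditional variable matters and that a nonlinear effect can be missed. They leave multiple conditional variables and nonlinear effects open. Behind these issues is a basic question: can the data build the conditional variables so that screening replaces subset search, whatever the interactions and the dependence among features?

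Some assumption on the signal is needed. A parity of $s$ independent signs requires $p^{\Omega(s)}$ effort from statistical query algorithms (Blum et al., 1994), and the best known general algorithms for noisy parities also have an exponent linear in $s$ (Valiant, 2015).

Randomness in the model can exclude such cases, but the closest nonlinear results restrict the design. Kalai, Samorodnitsky and Teng (2009) used perturbed product distributions, and Chandrasekaran and Klivans (2025) used perturbed Markov random fields. Kocaoglu et al. (2014) and Abbe, Boix-Adserà and Misiakiewicz (2022) used generic coefficients under the uniform distribution.

For general designs, the closest results concern linear models. Bühlmann, Kalisch and Maathuis (2010) proved that continuously distributed coefficients give partial faithfulness almost surely, but their sample theory assumes a minimum partial correlation. Chandrasekaran, Meka and Stavropoulos (2025) allowed an arbitrary design with a uniformly random support.

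In this paper, we answer the question affirmatively for bounded data, Lipschitz regression functions and generic main effects. The design, the important set and the interactions may all be chosen adversarially before the perturbation is drawn. For fixed $s$, Lipschitz constant, perturbation size and accuracy, the cost is nearly linear in $p$. We know of no earlier result of this kind for arbitrary designs. When the interactions are generic too, an iterated method gives a much better dependence on the accuracy and the perturbation size.

The main idea is simple. We adjust the response by a convex linear fit, which may be badly misspecified. The remaining covariance with a feature $X_j$ is small, and it increases with the main effect of $X_j$. Hence its slope is small for most values of that effect. This slope turns out to bound the residual variance of $X_j$ given the retained features.

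The fit is related to entropy penalization (Koltchinskii, 2009). We also use Maurey's sampling argument (Pisier, 1981), random Fourier features (Rahimi and Recht, 2007), and an integration by parts like that behind the van Trees inequality (Gill and Levit, 1995).

Section 2 introduces the method, and Section 3 gives its properties and a lower bound. Section 4 develops the iterated method. Section 5 contains concluding remarks, and all proofs are in the Appendix.

## 2 Distributed Feature Screening Based on Residual Covariance

### 2.1 Model and Notations

Let $P$ be any fixed, unknown distribution on $[-1,1]^p$, with $p\ge3$. A regression function $f$ is drawn once from a distribution $\Pi$. Given $f$, the observations are independent copies of $(\mathbf X,Y)$ with
$$\mathbf X\sim P,\qquad |Y|\le1,\qquad E(Y\mid\mathbf X)=f(\mathbf X).$$
The methods use only the numerical parameters in the conditions below, and not $\Pi$ itself. Probabilities in the theorems refer to $f$, the data and the randomness of the method.

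We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, $|\cdot|$ for the Euclidean norm, and TV for total variation distance. The $j$th coordinate function is $x_j$, and $x_0=0$. The letter $C$ denotes absolute constants. Arithmetic, elementary functions and random draws count as unit operations.

For a vector of functions $W$, define
$$\Delta(\phi;W)=\min_v\{\|\phi-v^TW\|^2+|v|^2\}.$$
A small value means that $\phi$ is close to the span of $W$, with controlled coefficients.

### 2.2 Distributed Feature Screening Method

#### 2.2.1 Population Screening Rule

A *conditional vector* is a function $Z:[-1,1]^p\to\mathbb R^D$ with $E(ZZ^T)\preceq I$ and $|Z|^2\le D$. Section 3 needs only $Z\equiv1$, and Section 4 builds $Z$ from the data. Define $A_ja=x_j\,a^TZ$. This operator has norm at most one, and its adjoint is $A_j^*r=E(r\,x_jZ)$.

For $0<\lambda\le1$, put
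$$L=\log(2p/\lambda^2),\qquad \gamma(c)=\exp\{L(|c|^2/\lambda^2-2)\},\qquad \psi(c)=\frac{\lambda^2\gamma(c)}{2L}.$$
The adjusted response is
$$r(f)=\arg\min_{r\in L^2(P)}\Big\{\tfrac12\|r-f\|^2+\sum_{j=1}^p\psi(A_j^*r)\Big\}.\tag{1}$$
Let $c_j=A_j^*r(f)$ and $\gamma_j=\gamma(c_j)$. Since $\nabla\psi(c)=\gamma(c)c$, we have
$$r(f)=f-\sum_{j}\gamma_jA_jc_j.\tag{2}$$
Thus $c_j$ is an uncentered covariance with the response after one fitted variable has been removed.

We use a random threshold. Let $k=\lceil56L/\lambda^2\rceil$, and draw $J_1,\ldots,J_k$ independently with probabilities
$$\pi_j=\lambda^2\gamma_j/4\quad(1\le j\le p),\qquad \pi_0=1-\sum_{j\ge1}\pi_j.\tag{3}$$
Lemma 1 shows that $\pi_0\ge1/2$. The output is
$$\hat{\mathcal M}=\{J_1,\ldots,J_k\}\setminus\{0\},\qquad W=(x_{J_1}Z^T,\ldots,x_{J_k}Z^T)^T.$$

#### 2.2.2 Aggregated Computation

Like the aggregated component method of Li et al. (2020) and Pang and Xia (2024), the sample version uses only sums over observations. Each batch may therefore be divided among any number of machines.

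**Algorithm 1.** The input is $(Z,\lambda,\delta)$, with $0<\delta<1$.

1. Set $h=\lambda^2/(30L)$, $\eta=\delta\lambda/(40kL)$ and $T=\lceil1/(h\eta)\rceil$. Start with $a=0$ and $b_j=\hat c_j=0\in\mathbb R^D$.
2. For $t=1,\ldots,T$, do the following.
   - Update $a\leftarrow(1-h)a+ht/T$ and $b_j\leftarrow(1-h)b_j+h\gamma(\hat c_j)\hat c_j$.
   - Take a new batch of $\lceil98D^3(\lambda h\eta)^{-2}\log(4pDT/\delta)\rceil$ observations.
   - Let $\hat c_j$ be the batch average of $\{aY-\sum_iX_ib_i^TZ(\mathbf X)\}X_jZ(\mathbf X)$.
3. Draw $J_1,\ldots,J_k$ from (3), with $\gamma(\hat c_j)$ in place of $\gamma_j$. If these probabilities are invalid, set all $J_i=0$.

## 3 Theoretical Property

Let $0<\tau\le1$. We call $\Pi$ *$\tau$-generic along* a function $\phi$ if
$$\mathrm{TV}\{\mathrm{law}(f+t\phi),\mathrm{law}(f)\}\le|t|/\tau\quad\text{for all real }t.$$
Let $\mathcal M$ be a fixed, unknown set of $s$ important features.

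**Condition 1.** $\Pi$ is $\tau$-generic along $x_j$ for every $j\in\mathcal M$.

**Condition 2.** Almost surely $f(x)=F(x_{\mathcal M})$, where $F:[-1,1]^s\to[-1,1]$ is $\Lambda$-Lipschitz and $\Lambda\ge1$.

Condition 1 holds for $f=f_0+\sum_{j\in\mathcal M}g_jx_j$, where $f_0$ is any fixed function with $|f_0|\le1-s\tau$ and the $g_j$ are independent and uniform on $[0,\tau]$. It is a quantitative form of the continuous-coefficient assumption of Bühlmann et al. (2010).

For features in $\{-1,1\}$, every function of $x_{\mathcal M}$ bounded by one satisfies Condition 2 with $\Lambda=1$, by Lipschitz extension. Neither condition restricts $P$.

**Proposition 1.** *Given $f$, the law of the indices returned by Algorithm 1 is within total variation $\delta$ of their law under (3). The algorithm uses $N\le\{2D\log p/(\lambda\delta)\}^C$ observations and $O(NpD)$ operations, apart from evaluating $Z$.*

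**Theorem 1 (Sure Screening Property).** *Assume Condition 1, and let $\rho,\delta\in(0,1)$. Run Algorithm 1 with input $(1,\lambda,\delta/2)$, where $\lambda=\rho\delta\tau/(8s)$. Then $|\hat{\mathcal M}|\le k\le57\lambda^{-2}\log(2p/\lambda^2)$ and*
$$\Pr\Big\{\sum_{j\in\mathcal M}\Delta(x_j;W)\le\rho\Big\}\ge1-\delta.$$
*If each important feature has squared distance greater than $\rho$ from the span of any $k$ other features, then $\Pr(\mathcal M\subseteq\hat{\mathcal M})\ge1-\delta$.*

Theorem 1 needs no model for $f$, no minimum correlation and no bound on the largest eigenvalue. Its last assumption holds if the smallest eigenvalue of $E(\mathbf X\mathbf X^T)$ exceeds $\rho$. Some such assumption is needed for exact containment, since features may be duplicated. The next theorem, our main result, shows that estimation does not need it.

**Theorem 2 (Estimation for Every Design).** *Assume Conditions 1 and 2, and let $0<\epsilon<1$. There is an estimator with $E\|\hat f-f\|^2\le\epsilon$ for every $P$, which uses at most $N$ observations and $Np$ operations, where*

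*(a) in general, $N=\exp\{(2s\Lambda/(\epsilon\tau))^C\}\,(\log p)^C$;*

*(b) for features in $\{-1,1\}$, one may instead take $N=\{2\log p/(\epsilon\tau)\}^{C^s}$.*

In part (a), the powers of $p$ and $\log p$ do not depend on $s$. The cost remains $p^{1+o(1)}$ when $s\Lambda/(\epsilon\tau)$ grows like a small enough power of $\log p$. The estimator is an $\ell_1$-constrained regression on random Fourier features of the retained variables.

Part (b) is polynomial in $1/\tau$, with a degree that depends on $s$. We now show that this dependence is unavoidable for methods based on averages. A *statistical query algorithm* (Kearns, 1998) adaptively chooses functions $q(\mathbf X,Y)\in[-1,1]$ and receives each mean with an adversarial error of at most $\eta$. The estimators of Theorem 2 can be run in this form.

**Theorem 3.** *Let $s\ge3$ and $b=\min\{\lfloor p/s\rfloor,\lfloor1/(16s^2\tau)\rfloor\}\ge1$. Suppose a statistical query algorithm makes $n_q\ge1$ queries with tolerance $\eta\le1$, where*
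$$n_q/\eta^2\le b^{s-2}/(500s^2).$$
*Then there is a model with binary features, satisfying Conditions 1 and 2 with $\Lambda=1$, and there are valid answers to the queries, for which $E\|\hat f-f\|^2\ge1/64$.*

The proof uses dependence among the features to make an interaction imitate many small main effects.

## 4 Iterated Feature Screening with Multiple Conditional Variables

If the interactions are also generic, the output of one screening step can serve as the conditional vector of the next.

**Condition 3.** There is a fixed, unknown family $\mathcal T$ of $m$ monomials with largest degree $d\ge1$, such that:

(a) $1\in\mathcal T$, and each member of degree $l\ge1$ is a feature times a member of degree $l-1$;

(b) almost surely $f=\sum_{\phi\in\mathcal T}\beta_\phi\phi$ with $|\beta_\phi|\le1$;

(c) $\Pi$ is $\tau$-generic along every nonconstant $\phi\in\mathcal T$.

**Algorithm 2.** The input is $(m,d,\tau,\epsilon)$.

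1. Set $Z_0=1$, $\delta=\epsilon/(48d)$ and $\lambda_l=\tau Q^{-l}$, where $Q=\{C_0m\log(p/\tau)/\epsilon\}^5$ and $C_0$ is a large absolute constant.
2. For $l=1,\ldots,d$, do the following.
   - Run Algorithm 1 with $(Z_{l-1},\lambda_l,\delta)$. Call its output $W_l$, and let $D_l$ be the dimension of $W_l$.
   - Let $\hat\Sigma_l$ be the average of $W_lW_l^T$ over $\lceil2D_l^4\log(2D_l^2/\delta)\rceil$ new observations.
   - Set $Z_l=(I+\hat\Sigma_l)^{-1/2}W_l$.
3. Regress $Y$ on $1$ and the coordinates of $W_1/\sqrt{D_d},\ldots,W_d/\sqrt{D_d}$, using Lemma 4 with radius $mD_d$ and accuracy $\epsilon/4$.

**Theorem 4.** *Under Condition 3, for every $P$ and $0<\epsilon<1$, Algorithm 2 satisfies $E\|\hat f-f\|^2\le\epsilon$. It uses at most $N$ observations and $Np$ operations, where*
$$N=\tau^{-Cd}\{2m\log(p/\tau)/\epsilon\}^{Cd^2}.$$

For example, let the features be binary, and let the $2^s$ values of $F$ be independent and uniform on $[-1,1]$. Condition 3 holds with $m=2^s$, $d=s$ and $\tau=2^{-s}$, so that
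$$N\le(2^s\log p/\epsilon)^{Cs^2}.$$
For fixed $\epsilon$ and $s=o((\log p)^{1/3})$, this gives $p^{o(1)}$ observations and $p^{1+o(1)}$ operations under every design.

The same bound holds for any fixed decision tree of depth $s$ with independent uniform leaf means. To see this, use the $2p$ features $(1\pm x_j)/2$ and let $\mathcal T$ consist of the node indicators.

The difficulty in Theorem 4 is that $Z_l$ depends on $f$. After conditioning, $f$ could therefore cease to be generic. The random threshold (3) limits this loss, as Lemma 3 shows.

## 5 Concluding Remarks

For bounded data with a Lipschitz regression function and generic main effects, screening can replace subset search under arbitrary dependence among the features. The design must be fixed before the effects are drawn, and the guarantees are averages over that draw.

The bounds are not minimax in $\epsilon$, and the tuning constants serve the proofs rather than practice. We have not run numerical experiments or studied false discovery control. Two questions remain open. The first is the correct degree in $1/\tau$, which lies between a multiple of $s$ and $C^s$ for statistical query methods with binary features. The second is whether random cell means allow a cost polynomial in $p$, $2^s$ and $1/\epsilon$ for every design.

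## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property. *COLT*.

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *JASA* 111.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Bühlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97.

Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. Preprint.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *JRSS B* 70.

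Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Jaggi, M. (2013). Revisiting Frank–Wolfe. *ICML*.

Kalai, A. T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM* 45.

Kocaoglu, M., Shanmugam, K., Dimakis, A. G. and Klivans, A. (2014). Sparse polynomial learning and graph sketching. *NeurIPS*.

Koltchinskii, V. (2009). Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.* 37.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *JASA* 107.

Li, X., Li, R., Xia, Z. and Xu, C. (2020). Distributed feature screening via componentwise debiasing. *JMLR* 21.

Liu, W., Ke, Y., Liu, J. and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. *JASA* 117.

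Pang, N. and Xia, X. (2024). Distributed conditional feature screening via Pearson partial correlation with FDR control. arXiv:2403.05792.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM* 62.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

## Appendix: Proofs of Theorems

We first give four lemmas. Note that $L\ge1$ and $k\le57L/\lambda^2$.

**Lemma 1.** *The map $f\mapsto r(f)$ is continuously differentiable, with derivative*
$$R_f=(I+H)^{-1},\qquad H=\sum_j\gamma_jA_j(I+2L\lambda^{-2}c_jc_j^T)A_j^*.$$
*In particular, it is 1-Lipschitz. If $\|f\|\le2$, then*
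$$\sum_j\gamma_j\le2\lambda^{-2},\qquad |c_j|\le\sqrt3\,\lambda,\qquad H\preceq7L\sum_j\gamma_jA_jA_j^*.$$

*Proof.* The objective in (1) is smooth and strongly convex. By (2), $r(\cdot)$ inverts the map $r\mapsto r+\sum_jA_j\nabla\psi(A_j^*r)$, whose derivative is $I+H\succeq I$. The inverse function theorem gives the first claim.

Taking the inner product of (2) with $r=r(f)$ gives
$$\sum_j\gamma_j|c_j|^2=\langle f-r,r\rangle\le\|f\|^2/4\le1.$$
Indices with $|c_j|>\lambda$ thus contribute at most $\lambda^{-2}$ to $\sum_j\gamma_j$. The others contribute at most $pe^{-L}\le1$. Hence $\sum_j\gamma_j\le2\lambda^{-2}\le e^L$, which forces $|c_j|^2\le3\lambda^2$. The bound on $H$ follows from $1+6L\le7L$. ∎

**Lemma 2.** *Let $\|f\|\le2$, and draw the indices from (3). Then $E\,\Delta(\phi;W)\le\langle\phi,R_f\phi\rangle$ for every $\phi\in L^2(P)$.*

*Proof.* By Lemma 1 and the ridge regression identity,
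$$\langle\phi,R_f\phi\rangle\ge\Big\langle\phi,\Big(I+7L\sum_j\gamma_jA_jA_j^*\Big)^{-1}\phi\Big\rangle=\min_{(v_j)}\Big\{\Big\|\phi-\sum_jA_jv_j\Big\|^2+\sum_j\frac{|v_j|^2}{7L\gamma_j}\Big\}.$$
Take a minimizer. Let $\hat v$ have blocks $v_{J_i}/(k\pi_{J_i})$, with a zero block when $J_i=0$. Then $\hat v^TW$ has mean $\sum_jA_jv_j$. Its variance in $L^2(P)$ and $E|\hat v|^2$ are each at most $\sum_j|v_j|^2/(k\pi_j)$. Since $k\pi_j\ge14L\gamma_j$, the result follows. ∎

**Lemma 3.** *Let $\|f\|,\|\phi\|,|t|\le1$. The laws of $(J_1,\ldots,J_k)$ under (3) for $f$ and for $f+t\phi$ are within total variation $2L|t|/\lambda$.*

*Proof.* Let primes denote derivatives along this segment. Then $r'=(I+H)^{-1}\phi$, $c_j'=A_j^*r'$ and $(\log\pi_j)'=2L\lambda^{-2}c_j^Tc_j'$. Therefore
$$\sum_{j\ge1}\frac{(\pi_j')^2}{\pi_j}=\frac L2\sum_j2L\lambda^{-2}\gamma_j(c_j^Tc_j')^2\le\frac L2\langle r',Hr'\rangle\le\frac L8,$$
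because $u/(1+u)^2\le1/4$ for $u\ge0$. By Cauchy–Schwarz and $\pi_0\ge1/2$, we also have $(\pi_0')^2/\pi_0\le L/8$.

The $k$ draws thus have Fisher information at most $kL/4$. The derivative of their probability vector has $\ell_1$ norm at most $\sqrt{kL/4}$. Integration bounds the total variation by $|t|\sqrt{kL}/4\le2L|t|/\lambda$. ∎

**Lemma 4.** *Let $\chi$ be a fixed vector of $M$ functions bounded by one. Let $B\ge1$ and $\epsilon,\delta\in(0,1)$. From $n=\lceil CB^4\epsilon^{-2}\log(2M/\delta)\rceil$ new observations, in $O(nMB^2/\epsilon)$ operations apart from evaluating $\chi$, one obtains $\hat f$ with $|\hat f|\le1$ such that, with probability at least $1-\delta$,*
$$\|\hat f-f\|^2\le\min_{|a|_1\le B}\|a^T\chi-f\|^2+\epsilon.$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ all second moments of $(Y,\chi)$ are estimated within $\epsilon/\{4(1+B)^2\}$. The empirical squared loss is then within $\epsilon/4$ of its mean throughout the $\ell_1$ ball.

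After $t$ steps, the Frank–Wolfe method has error at most $2C_f/(t+2)$, where the curvature constant $C_f$ is here at most $8B^2$ (Jaggi, 2013, Theorem 1). Run it to error $\epsilon/2$, and truncate the fitted function to $[-1,1]$. ∎

### Proof of Proposition 1

Let $r_t=af-\sum_jA_jb_j$ after the $t$th update, and let $r_t^*=r(tf/T)$. Then $r_0=r_0^*=0$ and $\|r_t^*-r_{t-1}^*\|\le h\eta$. Given the past, the $t$th batch average $\hat c_{j,t}$ has mean $A_j^*r_t$. The update reads
$$r_t=r_{t-1}-h\Big\{r_{t-1}-\frac tTf+\sum_jA_j\nabla\psi(\hat c_{j,t-1})\Big\}.\tag{4}$$

Write $c_j^*=A_j^*r_t^*$. If $|c-c_j^*|\le\lambda/(10L)$, then Lemma 1 gives $|c|\le2\lambda$ and
$$|\log\gamma(c)-\log\gamma(c_j^*)|\le4L|c-c_j^*|/\lambda\le0.4.\tag{5}$$
On these neighborhoods, $\|\nabla^2\psi(c)\|_{\rm op}\le14L\gamma(c_j^*)$. These bounds sum to at most $28L/\lambda^2\le h^{-1}-1$. Similarly, the gradients have norms summing to at most $6/\lambda$.

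We claim that $\|r_t-r_t^*\|\le2\eta$ as long as all earlier batch errors are at most $h\eta$. Assume this at $t-1$. Then $\|r_{t-1}-r_t^*\|\le(2+h)\eta$, so both $A_j^*r_{t-1}$ and $\hat c_{j,t-1}$ lie within $4\eta\le\lambda/(10L)$ of $c_j^*$.

On the segment from $r_{t-1}$ to $r_t^*$, the Hessian of the objective lies between $I$ and $h^{-1}I$. An exact gradient step therefore contracts the distance to $r_t^*$ by $1-h$. The gradient error in (4) is at most $\eta$. Thus
$$\|r_t-r_t^*\|\le(1-h)(2+h)\eta+h\eta\le2\eta,$$
which proves the claim.

On the same event, $\sum_j|b_j|\le6/\lambda$. Every summand in the next batch is then bounded by $7D/\lambda$. Apply Hoeffding's inequality to each coordinate with accuracy $h\eta/\sqrt D$. A union bound over the first failure shows that all batch errors are at most $h\eta$, with probability at least $1-\delta/2$.

In that case, (5) shows that the estimated probabilities satisfy $|\log(\hat\pi_j/\pi_j)|\le0.4\delta/k$ for $j\ge1$. They are valid, and each draw is within total variation $\delta/(2k)$ of (3). The sample and operation counts follow from the definition of the algorithm. ∎

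### Proof of Theorem 1

Fix $j\in\mathcal M$, and write $c_j(f)=\langle x_j,r(f)\rangle$. For $0<t\le1$, Condition 1 and Lemma 1 give
$$E\{c_j(f+tx_j)-c_j(f)\}\le2\sqrt3\,\lambda t/\tau.$$
Divide by $t$ and let $t\downarrow0$. Since $r$ is 1-Lipschitz, dominated convergence gives
$$E\langle x_j,R_fx_j\rangle\le4\lambda/\tau.$$
By Lemma 2, the population rule satisfies $E\sum_{j\in\mathcal M}\Delta(x_j;W)\le\rho\delta/2$. Markov's inequality and Proposition 1 prove the probability bound.

If $j\notin\hat{\mathcal M}$, then $\Delta(x_j;W)$ is at least the squared distance from $x_j$ to the span of at most $k$ other features. This proves the last statement. ∎

### Proof of Theorem 2

**(a)** Put $\kappa=2s\Lambda/(\epsilon\tau)$. Apply Theorem 1 with $\delta=\epsilon/40$ and $\rho=\epsilon/(40\Lambda^2)$. On its event there are functions $\ell_j=v_j^TW$ with
$$\sum_{j\in\mathcal M}(\|x_j-\ell_j\|^2+|v_j|^2)\le\rho.$$
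Write $\ell=(\ell_j)_{j\in\mathcal M}$, and condition on $f$ and $W$.

*Step 1: trigonometric approximation.* Extend $F$ to $\mathbb R^s$ by reflection in each coordinate. The extension has period 4 and is $\Lambda$-Lipschitz. Let $n=\lceil160s\Lambda^2/\epsilon\rceil$. Convolve in each coordinate with the Fejér density
$$\frac{\sin^2(n\pi u/4)}{4n\sin^2(\pi u/4)},\qquad|u|\le2,$$
whose second moment is at most $4/n$.

The result $G(z)=\sum_\omega G_\omega e^{i\omega^Tz}$ is $\Lambda$-Lipschitz and is uniformly within $\sqrt{\epsilon/40}$ of $F$. Its frequencies satisfy $|\omega|^2\le\Omega:=3n^2s$, and $\sum_\omega|G_\omega|\le(2n)^s$. Consequently
$$\|f-G(\ell)\|\le2\sqrt{\epsilon/40},\qquad G(\ell)=\sum_\omega G_\omega e^{iw_\omega^TW},$$
where $w_\omega=\sum_j\omega_jv_j$ satisfies $|w_\omega|^2\le\Omega$.

*Step 2: random features.* Let $\sigma^2=2\Omega/\log p$ and $\xi\sim N(0,\sigma^2I_k)$. Define
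$$\chi_\xi=\exp\{i\xi^TW+\sigma^2(|W|^2-k)/2\}.$$
Since $|W|^2\le k$, we have $|\chi_\xi|\le1$. Let $q_w$ be the density of $N(w,\sigma^2I_k)$ relative to $N(0,\sigma^2I_k)$. For $|w|^2\le\Omega$,
$$E_\xi\{q_w(\xi)\chi_\xi\}=e^{iw^TW-\sigma^2k/2},\qquad E_\xi q_w=1,\qquad E_\xi q_w^2=e^{|w|^2/\sigma^2}\le\sqrt p.$$
Hence $G(\ell)=E_\xi\{a(\xi)\chi_\xi\}$, where $a=e^{\sigma^2k/2}\sum_\omega G_\omega q_{w_\omega}$. With $B_0=(2n)^se^{\sigma^2k/2}$, we have $E|a|\le B_0$ and $E|a|^2\le B_0^2\sqrt p$.

Here it matters that $k$ is linear in $\log p$. Indeed,
$$\sigma^2k/2=\Omega k/\log p\le57\,\Omega\lambda^{-2}\{1+\log(2/\lambda^2)\}\le\kappa^C.$$
Thus $B_0\le\exp(\kappa^C)$, uniformly in $p$.

*Step 3: regression.* Draw $M=\lceil40B_0^2\sqrt p/(\epsilon\delta)\rceil$ independent copies $\xi_u$. By Markov's inequality, with probability at least $1-2\delta$,
$$\Big\|\frac1M\sum_ua(\xi_u)\chi_{\xi_u}-G(\ell)\Big\|^2\le\frac\epsilon{40},\qquad\frac1M\sum_u|a(\xi_u)|\le\frac{B_0}\delta.$$
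Taking real parts gives an approximation to $f$ with squared error at most $9\epsilon/40$. It combines the real and imaginary parts of the $\chi_{\xi_u}$, with coefficients of $\ell_1$ norm at most $2B_0/\delta$.

Apply Lemma 4 to these $2M$ known functions, with this radius and accuracy $\epsilon/4$. The total failure probability is at most $4\delta$, and the loss never exceeds 4. The risk is therefore at most $9\epsilon/40+\epsilon/4+16\delta<\epsilon$. Proposition 1 and Lemma 4 give the stated costs.

**(b)** Put $\delta=\epsilon/(16s)$. Apply Theorem 1 successively for $i=1,\ldots,s$, with
$$\rho_i=\epsilon/(4^{s+1}s^2k_1\cdots k_{i-1}),$$
where $k_i$ is the deterministic number of draws in run $i$. With probability at least $1-s\delta$, every $x_j$ with $j\in\mathcal M$ has an approximation $\ell_j^{(i)}$ from each run $i$, with error at most $\sqrt{\rho_i}$. Its coefficients have $\ell_1$ norm at most $\sqrt{k_i}$, so $|\ell_j^{(i)}|\le\sqrt{k_i}$.

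For distinct $j_1,\ldots,j_t\in\mathcal M$, telescoping gives
$$\Big\|\prod_{i\le t}x_{j_i}-\prod_{i\le t}\ell_{j_i}^{(i)}\Big\|\le\sum_{i\le t}\sqrt{k_1\cdots k_{i-1}\rho_i}\le2^{-s-1}\sqrt\epsilon.$$
On the binary cube, $f$ is a combination of $2^s$ such monomials with coefficients bounded by one. Let $K_s=k_1\cdots k_s$. Then $f$ is within $\sqrt\epsilon/2$ of a combination of at most $(s+1)K_s$ known products of retained features, with $\ell_1$ norm at most $2^s\sqrt{K_s}$.

Lemma 4 with accuracy $\epsilon/4$ gives risk at most $\epsilon/2+4(s+1)\delta\le\epsilon$. Finally,
$$k_i\le\{2^sk_1\cdots k_{i-1}\log p/(\epsilon\tau)\}^C.$$
Induction gives $K_s\le\{2\log p/(\epsilon\tau)\}^{C^s}$ with a larger $C$, and the costs follow. ∎

### Proof of Theorem 3

Divide the first $sb$ features into $s$ blocks of size $b$. Form $\mathcal M$ by choosing one index uniformly from each block. Put
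$$\chi=\prod_{j\in\mathcal M}x_j,\qquad w=\sum_{j\le sb}w_jx_j,\qquad G=\sum_{j\in\mathcal M}g_jx_j.$$
Here all coefficients are independent, $w_j$ is uniform on $[0,1/(sb)]$, and $g_j$ is uniform on $[0,\tau]$.

Let $P$ have density $1+\chi w/2$ relative to the uniform law on $\{-1,1\}^p$. Let $Y\in\{-1,1\}$ have conditional mean $f=\chi/2+G$. For each fixed $(\mathcal M,w)$, Conditions 1 and 2 hold. It suffices to bound the risk averaged over $(\mathcal M,w)$, and we may assume $|\hat f|\le1$.

Set $u=w/4+G$, so that $|u|\le1/2$. Relative to the uniform law, whose expectation we denote by $E_0$, the density of $(\mathbf X,Y)$ is
$$1+yu+\chi\{(y/2+2u)+(2yu-2)G-2yG^2\}.\tag{6}$$
Run the algorithm with answers computed from the density $1+yu$. Its queries and output then depend only on $u$ and its own randomness.

For a query $q$, put $q_1=q(y/2+2u)$, $q_2=q(2yu-2)$ and $q_3=-2qy$. Each is bounded by 3. For a set $I$ of at most two blocks, let $\chi_I$ be $\chi$ with the factors from $I$ removed. There are at most $s^2$ such sets. Let $\mathcal E$ be the event that $|E_0(\hat f\chi)|\le1/4$ and
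$$|E_0(q_i\chi_I)|\le\eta/2\quad\text{for all queries and all }i,I.$$

Suppose first that $u$ is replaced by $w/4$, which is independent of $\mathcal M$. Bessel's inequality shows that $\{E_0(q_i\chi_I)\}^2$ has mean at most $9b^{2-s}$ over $\mathcal M$. Likewise, $\{E_0(\hat f\chi)\}^2$ has mean at most $b^{-s}$. Hence $\mathcal E$ fails with probability at most
$$108s^2n_qb^{2-s}\eta^{-2}+16b^{-s}\le1/4.$$

The actual coefficients of $u$ are obtained by shifting $s$ uniform variables, each with range $1/(4sb)$, by at most $\tau$. This changes the law of $(\mathcal M,u)$ by at most $4s^2b\tau\le1/4$ in total variation. Thus $\Pr(\mathcal E)\ge1/2$.

Since $\sum_jg_j\le1/4$, equation (6) shows that on $\mathcal E$ every answer has error at most $(1+1/4+1/16)\eta/2\le\eta$. Let the oracle give these answers whenever they are valid, and the true means otherwise. On $\mathcal E$, the actual run equals the one above, and
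$$\|\hat f-f\|^2\ge\tfrac12\big[E_0\{(f-\hat f)\chi\}\big]^2\ge1/32.$$
The average risk is therefore at least $1/64$. ∎

### Proof of Theorem 4

*Step 1: an ideal process.* Let $\Sigma_l=E(W_lW_l^T)$, with the expectation taken over $\mathbf X$ only. In the ideal process, the indices are drawn from (3), and $\hat\Sigma_l$ is replaced by $\Sigma_l$ whenever $\|\hat\Sigma_l-\Sigma_l\|_{\rm op}>1$. Then
$$\Sigma_l\preceq I+\hat\Sigma_l\preceq2I+\Sigma_l,\qquad|Z_l|^2\le|W_l|^2\le D_l,\tag{7}$$
so every $Z_l$ is a conditional vector. This process is defined for all $f$ with $\|f\|\le2$. By Proposition 1 and Hoeffding's inequality, it can be coupled to agree with Algorithm 2 with probability at least $1-2d\delta$.

Let $\mathcal H_l$ be the indices and matrices of the first $l$ stages, and put $L_d=\log(2p/\lambda_d^2)$. Given the preceding history, the law of $\hat\Sigma_l$ does not depend on $f$. Applying Lemma 3 stage by stage gives, for $\|f\|,\|\phi\|,|t|\le1$,
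$$\mathrm{TV}\{\mathrm{law}(\mathcal H_{l-1}\mid f+t\phi),\mathrm{law}(\mathcal H_{l-1}\mid f)\}\le2L_d|t|\sum_{1\le i<l}\lambda_i^{-1}.\tag{8}$$

*Step 2: one more degree.* Let $\phi=x_j\phi_0$ have degree $l\ge2$, where $\phi,\phi_0\in\mathcal T$. Let $v$ attain $\Delta(\phi_0;W_{l-1})$. The normal equations give
$$v^T(I+\Sigma_{l-1})v=\langle\phi_0,v^TW_{l-1}\rangle\le\{v^T(I+\Sigma_{l-1})v\}^{1/2},$$
so this quadratic form is at most one.

Put $a=(I+\hat\Sigma_{l-1})^{1/2}v$ and $\tilde\phi=x_ja^TZ_{l-1}$. By (7) and $|x_j|\le1$,
$$|a|^2\le2,\qquad\|\phi-\tilde\phi\|^2\le\Delta(\phi_0;W_{l-1}).$$
For $l=1$, take $a=1$ and $\tilde\phi=\phi$. In both cases $\tilde\phi$ is determined by $\mathcal H_{l-1}$, with no further dependence on $f$.

Let $r$ and $R_f$ refer to stage $l$, and define $U(f,\mathcal H_{l-1})=\langle\tilde\phi,r(f)\rangle=a^Tc_j$. Lemma 1 gives $|U|\le2.5\lambda_l$ whenever $\|f\|\le2$.

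Consider $E\,U(f+t\phi,\mathcal H_{l-1})$ for $0<t\le1$. First replace the history by one generated from $f+t\phi$, using (8). Then replace the law of $f+t\phi$ by that of $f$, using Condition 3(c). Since $\lambda_0=\tau$ and $Q\ge2$, we obtain
$$E\{U(f+t\phi,\mathcal H_{l-1})-U(f,\mathcal H_{l-1})\}\le5\lambda_lt\Big(\frac1\tau+2L_d\sum_{1\le i<l}\frac1{\lambda_i}\Big)\le\frac{20L_dt}Q.$$
Dominated convergence gives $E\langle\tilde\phi,R_f\phi\rangle\le20L_d/Q$.

Since $0\preceq R_f\preceq I$, we have
$$\langle\phi,R_f\phi\rangle\le\|\phi-\tilde\phi\|^2+2\langle\tilde\phi,R_f\phi\rangle.$$
Lemma 2, applied conditionally on $(f,\mathcal H_{l-1})$, and induction on $l$ now give
$$E\,\Delta(\phi;W_l)\le40\,l\,L_d/Q.\tag{9}$$

*Step 3: regression.* Replace each nonconstant $\phi$ in the expansion of $f$ by its minimizing approximation $v^TW_{\deg\phi}$, and call the result $f^*$. By Cauchy–Schwarz and (9),
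$$E\|f-f^*\|^2\le40m^2dL_d/Q\le\epsilon/2.$$
The last inequality holds for large $C_0$, because $d\le m$ and $L_d=\log(2p/\tau^2)+2d\log Q$.

Each minimizer has $|v|\le1$. Hence $f^*$ lies in the $\ell_1$ ball used in the last step of Algorithm 2. Lemma 4 and the coupling bound the risk by
$$\epsilon/2+\epsilon/4+4(2d+1)\delta\le\epsilon.$$
Finally,
$$D_d\le\prod_{l\le d}57L_d\lambda_l^{-2}=(57L_d)^d\,\tau^{-2d}Q^{d(d+1)}.$$
The total sample size is polynomial in $D_d$, $m$ and $1/\epsilon$, and the operation count is $p$ times such a polynomial. This gives the stated value of $N$. ∎
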